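# Beyond UMD: The price of adaptive online learning on a finite domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foster, Rakhlin and Sridharan (2017) asked for the best constant $\mathbf D(\mathcal F,n)$ such that an online learner can keep its regret on every sequence below $\mathbf D(\mathcal F,n)$ times the *empirical Rademacher complexity* of that sequence. In their examples the constant is at most polylogarithmic in the dimension and the horizon. We determine how large it can be for an arbitrary class on $N$ points. Up to logarithmic factors, the answer is
$$\min\{\sqrt n,\ n^{1/4}\sqrt{\log N},\ N^{1/6}\}.$$
The lower bound comes from a binary class on $O(n^{3/2})$ points that forces regret $\Omega(n^{3/4})$ on sequences of complexity $O(\sqrt n)$. The upper bound needs no UMD assumption. It rests on a theorem that merges covers of a class on many different samples into one cover.

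We also find, to the same precision, the optimal regret at every value of the empirical Rademacher complexity. For empirical covering numbers, we show that the single-scale $\ell_2$ bound is achievable for every class up to logarithmic factors, and that chaining cannot improve it in general.

## 1 Introduction

In *online supervised learning*, a learner sees an instance $x_t$, predicts $\hat y_t$, and then sees a label $y_t$. Given a loss $\ell$ and a class $\mathcal F\subseteq[-1,1]^{\mathcal X}$, its regret is
$$\mathbf{Reg}_n=\sum_{t=1}^n\ell(\hat y_t,y_t)-\inf_{f\in\mathcal F}\sum_{t=1}^n\ell(f(x_t),y_t).$$
A natural benchmark for the regret is the empirical Rademacher complexity
$$\widehat{\mathbf{Rad}}(x_{1:n})=\mathbb E_\epsilon\sup_{f\in\mathcal F}\sum_{t=1}^n\epsilon_tf(x_t),$$
where the $\epsilon_t$ are independent uniform signs. Foster, Rakhlin and Sridharan (2017), henceforth FRS, showed that for the absolute loss no achievable bound depending only on $x_{1:n}$ can be smaller. Let $\mathbf D(\mathcal F,n)$ be the least constant for which some strategy guarantees, for that loss,
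$$\mathbf{Reg}_n\le\mathbf D(\mathcal F,n)\cdot\widehat{\mathbf{Rad}}(x_{1:n})\quad\text{on every sequence.}$$
FRS tied this constant to a one-sided form of the unconditional martingale difference (UMD) property, and bounded it for many linear classes.

We study arbitrary classes on a domain of $N$ points, such as inputs with $\log_2N$ bits, and ask:

- **How large can $\mathbf D(\mathcal F,n)$ be?**
- **What is the smallest function of $\widehat{\mathbf{Rad}}$ that bounds the regret for every class?**
- **Which empirical covering number bounds survive without a UMD assumption?**

One might expect only logarithmic losses. A binary class of VC dimension $v$ has at most $(N+1)^v$ members, so its *worst-case* online and statistical rates differ by a factor $O(\sqrt{\log N})$. The standard example of an unbounded $\mathbf D$, thresholds on $N$ points, gives only $\sqrt{\log N}$. To our knowledge this was the best lower bound, and the best upper bound in terms of $N$ was the $O(\sqrt N)$ that follows from John's theorem. The truth is polynomial.

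Throughout, $N\ge2$, $L=\log(e\min\{n,N\})$, and $c,C$ are positive absolute constants that may change between occurrences.

**Theorem 1 (The best constant).** *Let $\Gamma=\min\{\sqrt n,\ n^{1/4}\sqrt{\log N},\ N^{1/6}\}$. Then*
$$\frac{c\,\Gamma}{\sqrt L}\ \le\ \sup_{\mathcal F\subseteq[-1,1]^{[N]}}\mathbf D(\mathcal F,n)\ \le\ CL^2\,\Gamma .$$
*The lower bound is attained by $\{\pm1\}$-valued classes.*

This is a case of a finer result. For $R\ge0$, put $\bar R=\min\{R,\sqrt n\}$ and
$$\Phi_1(R)=\bar R\sqrt n,\qquad \Phi_2(R)=(R\bar R)^{1/2}n^{1/4}\sqrt{\log N},\qquad \Phi_3(R)=R^{2/3}\bar R^{1/3}N^{1/6}.$$
Let $\Phi=\min\{\Phi_1,\Phi_2,\Phi_3\}$. Then $\Phi(R)\le\Gamma R$, with equality for $R\le\sqrt n$. Sections 3 and 4 show that $\Phi(\widehat{\mathbf{Rad}})$ is the optimal regret bound up to powers of $L$. Section 5 treats covering numbers and other consequences. Proofs are in the appendix.

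## 2 Background

Unless stated otherwise, $|\mathcal X|\le N$. We may assume that $\mathcal F$ is closed.

> **Protocol 1 (Online supervised learning).** For $t=1,\dots,n$: Nature reveals $x_t\in\mathcal X$, the learner predicts $\hat y_t\in\mathbb R$, and Nature reveals $y_t\in[-1,1]$.

Our upper bounds use deterministic strategies and hold for every loss that is convex and 1-Lipschitz in the prediction. Our lower bounds use the absolute loss and hold for the expected regret of randomized strategies.

**Definitions.** A *tree* $\mathbf x$ is a sequence of maps $\mathbf x_t:\{\pm1\}^{t-1}\to\mathcal X$. Signs $\epsilon$ select the *path* $x_t=\mathbf x_t(\epsilon_{1:t-1})$. The *value* of the tree is
$$\mathbf{Val}(\mathbf x)=\mathbb E_\epsilon\sup_{f\in\mathcal F}\sum_{t=1}^n\epsilon_tf(\mathbf x_t(\epsilon_{1:t-1})).$$
We write $\mathcal N_2(\delta,x_{1:n})$ for the covering number of $\mathcal F$ at radius $\delta$ in the seminorm $(\frac1n\sum_tf(x_t)^2)^{1/2}$. For a set $A$, let $\|g\|_A^2=\sum_{x\in A}g(x)^2$.

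The following reduction is essentially Theorem 6 of FRS.

**Lemma 1.** *If $\mathcal B:\mathcal X^n\to\mathbb R$ satisfies $\mathbf{Val}(\mathbf x)\le\mathbb E_\epsilon\mathcal B(x_{1:n})$ for every tree, then some strategy has $\mathbf{Reg}_n\le\mathcal B(x_{1:n})$ on every sequence. Conversely, if Nature follows a tree $\mathbf x$ with labels $y_t=\epsilon_t$, then every strategy has $\mathbb E\,\mathbf{Reg}_n\ge\mathbf{Val}(\mathbf x)$.*

We use four standard facts (see Ledoux and Talagrand, 1991).

- *Khintchine:* $\mathbb E|\sum_i\epsilon_ic_i|\ge\|c\|_2/\sqrt2$.
- *Maximal inequality:* the expected maximum of $d$ Rademacher sums, each of variance at most $\sigma^2$, is at most $\sigma\sqrt{2\log d}$.
- *Contraction:* $\mathbb E\sup_{u\in U}\sum_i\epsilon_ic_iu_i$ is nondecreasing in each $|c_i|$.
- *Sudakov:* a set $U\subset\mathbb R^d$ has a Euclidean cover of radius $\rho$ and log-size at most $C\rho^{-2}(\mathbb E\sup_{u\in U}\langle\gamma,u\rangle)^2$, where $\gamma$ is standard Gaussian.

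## 3 Deriving lower bounds: Trees of nearly disjoint blocks

The threshold example gives each node of a binary tree its own point, so depth $m$ requires about $2^m$ points. We give each node a *block* of points. Exponentially many nearly disjoint blocks fit in a small domain.

Fix a depth $m$, a width $w$ and an alphabet size $q$. The domain is $[m]\times[w]\times[q]$. For $j\in[m]$, each node $u\in\{\pm1\}^{j-1}$ receives a word $\pi_u\in[q]^w$ and the block
$$A_u=\{(j,i,\pi_u(i)):i\in[w]\}.$$

**Lemma 2.** *Let $s\ge1$ be an integer. If $q\ge3(mw/s)4^{m/s}$, the words can be chosen so that all $z,z'\in\{\pm1\}^m$ satisfy*
$$\sum_{j:\ z_{<j}\ne z'_{<j}}|A_{z_{<j}}\cap A_{z'_{<j}}|<s.$$

For each leaf $z\in\{\pm1\}^m$, define
$$P_z=\bigcup_{j\le m}A_{z_{<j}},\qquad S_z=\bigcup_{j:\ z_j=+1}A_{z_{<j}},\qquad f_z=2\cdot\mathbf 1_{S_z}-1 .$$
Our class consists of the functions $f_z$.

Nature plays in $m$ stages. In stage $j$ it presents each point of $A_{z_{<j}}$ exactly $\kappa$ times, with independent uniform labels. It sets $z_j=+1$ if these labels have positive sum, and $z_j=-1$ otherwise.

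The function $f_z$ gains order $\sqrt{\kappa w}$ per stage. Under fresh signs no function can do this. To exploit a fresh block sum, a function must leave the path, and it then meets the remaining blocks in fewer than $s$ points. Taking $h$ independent copies gives the following.

**Theorem 2.** *Let $b\le s$ be powers of two and let $h\ge1$ be an integer. Suppose that $\kappa=\lfloor n/(hs^2)\rfloor\ge1$ and $\min\{b,\kappa\}\le4$. There are a class of $2^{hbs}$ functions with values $\pm1$ on $3hs^34^b+1$ points, and a tree $\mathbf x$ of depth $n$, such that*
$$\widehat{\mathbf{Rad}}(x_{1:n})\le12\sqrt{hn}\ \text{ on every path},\qquad \mathbf{Val}(\mathbf x)\ge\tfrac12\sqrt{bs}\,\sqrt{hn}.$$

With $b=h=1$ and $n=s^2$, the domain has $12n^{3/2}+1$ points, the complexity is at most $12\sqrt n$, and the regret is at least $n^{3/4}/2$. Other choices of the parameters give all of $\Phi$.

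**Theorem 3.** *Let $0<R\le\sqrt{n\min\{n,N\}}$. There are a class on at most $N$ points and a tree with $\widehat{\mathbf{Rad}}\le R$ on every path, against which every strategy has*
$$\mathbb E\,\mathbf{Reg}_n\ge c\,\Phi(R)/\sqrt L .$$

This covers every possible value of the complexity. Indeed, if $x$ occurs $n_x$ times, then
$$\widehat{\mathbf{Rad}}(x_{1:n})\le\sum_x\sqrt{n_x}\le\sqrt{n\min\{n,N\}}.\tag{1}$$

## 4 Matching upper bounds: From many covers to one

**Theorem 4.** *For every class on at most $N$ points, every tree satisfies $\mathbf{Val}(\mathbf x)\le CL^2\,\mathbb E\,\Phi(\widehat{\mathbf{Rad}}(x_{1:n}))$. Hence some strategy guarantees*
$$\mathbf{Reg}_n\le CL^2\,\Phi(\widehat{\mathbf{Rad}}(x_{1:n}))\quad\text{on every sequence.}$$

Small complexity gives a small cover of $\mathcal F$ on each path. The learner cannot use this cover, because it depends on instances that have not arrived. We therefore build one cover that serves all paths.

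Let $\Omega$ be a set of at most $K$ points, and let $\mathcal G\subseteq\mathbb R^\Omega$. Let $\mathcal A$ be a family of subsets of $\Omega$ of size at most $M$, where $1\le M\le K$. Write $\eta(\rho)$ for the maximum, over $A\in\mathcal A$, of the log covering number of $\mathcal G$ at radius $\rho$ in $\|\cdot\|_A$.

### 4.1 Predicting signs on an unknown set

Fix $v\in\mathbb R^\Omega$ and reals $\alpha,s>0$. A *task* is a triple $\omega=(A,g,\mu)$ with $A\in\mathcal A$ and $g\in\mathcal G$, where $\mu$ is a distribution on
$$T=\{x\in A:|g(x)-v(x)|\ge\alpha\}$$
that gives each point mass at most $1/s$. A function $\phi\in\{\pm1\}^\Omega$ *solves* the task if $\mu(\phi\ne\operatorname{sign}(g-v))\le1/4$.

**Lemma 3.** *Let $\theta=1/100$. Suppose that an integer $k\ge1$ and a radius $\rho>0$ satisfy*
$$\eta(\rho)\le\theta k,\qquad \rho^2/\alpha^2\le\max\{\theta k,\ \theta^2s^2/K\}.\tag{2}$$
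*Then there is a random $\phi$ that solves each task with probability at least $(2K)^{-k}$.*

The proof samples $k$ points from a task, draws a second task from the posterior given these points, and predicts with the second task's cover. The term $s^2/K$ is the typical overlap of two sets of size $s$. It produces the exponent $1/6$.

**Lemma 4.** *Under (2), there is a random $\phi\in\{\pm1\}^\Omega$ with the following property. For each $A\in\mathcal A$ and $g\in\mathcal G$, with probability at least $(2K)^{-k\lceil8\log(eM)\rceil}$, it differs from $\operatorname{sign}(g-v)$ at fewer than $s$ points of $T$.*

### 4.2 A single cover

Applying Lemma 4 with a decreasing sequence of margins gives the cover we need.

**Theorem 5.** *Suppose that $\|g\|_A\le\Delta$ for all $g\in\mathcal G$ and $A\in\mathcal A$. Let $\Delta/(2\sqrt M)\le r\le\Delta$. There is a finitely supported distribution $\Pi_r$ on $\mathbb R^\Omega$ such that, for all $g$ and $A$,*
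$$\Pi_r\big(v:\|g-v\|_A\le Cr\sqrt{\log(eM)}\big)\ge\exp\big(-C\log(eM)\log(2K)\,\Lambda(r)\big),$$
*in each of the following cases.*

*(a) For some $a\ge\Delta$, we have $\eta(\rho)\le a^2/\rho^2$ for all $\rho$. Here*
$$\Lambda(r)=\min\{(a/r)\sqrt M,\ (a/r)^{4/3}K^{1/3}\}.$$

*(b) For some $p\ge1$, we have $\eta(p)\le p^2$. Here $\Lambda(r)=p^2(\log(eM)+M/r^2)$.*

Theorem 4 follows from case (a) by chaining over $r$ and doubling over the complexity.

## 5 Applications

### 5.1 Empirical covering number bounds

Under their generalized UMD inequality, FRS obtain a single-scale covering bound and a Dudley integral bound. Without that inequality, the single-scale bound survives in its $\ell_2$ form and is optimal.

**Theorem 6.** *(i) For every class on at most $N$ points, some strategy guarantees*
$$\mathbf{Reg}_n\le CL^2\sqrt{\log N}\ \inf_{\delta>0}\Big\{\delta n+\sqrt{n(1+\log\mathcal N_2(\delta,x_{1:n}))}\Big\}.$$

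*(ii) For every $\beta>0$ and $n$, there are a binary class on at most $13n^2$ points and a tree with the following properties. Every path has $\log\mathcal N_2(\delta,x_{1:n})\le C_\beta\delta^{-\beta}$ for all $\delta\le1$, where $C_\beta$ depends only on $\beta$. Every strategy has $\mathbb E\,\mathbf{Reg}_n\ge\frac12n^{(\beta+1)/(\beta+2)}$.*

On domains of size $13n^2\le N\le\mathrm{poly}(n)$, empirical entropy $\delta^{-\beta}$ therefore gives optimal regret $\widetilde\Theta(n^{(\beta+1)/(\beta+2)})$. The Dudley integral would give the smaller exponent $\max\{1/2,1-1/\beta\}$. Part (i) has no dependence on the number of experts.

**Remark 1.** Theorem 14 in Section 6.4 of FRS (arXiv version 1) asserts that with $d$ experts, regret is at most a constant times the empirical Dudley integral plus $O(\log n\log d)$. This is incompatible with Theorem 2. Take $b=h=1$ and $n=s^2$, so that $d=2^{\sqrt n}$. By Sudakov's inequality, the asserted bound is $O(\sqrt n\log^{3/2}n)$, while the regret is at least $n^{3/4}/2$.

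The error is in their Lemma 7 (Appendix B.3). For a sum of $n$ signs, that lemma would give $\Pr(|\sum_t\epsilon_t|>3\sqrt n)\le e^{-\sqrt n}$, contradicting the central limit theorem. Their Theorem 6 does not use this lemma.

### 5.2 Lipschitz classes

Rounding the instances extends Theorem 4 to continuous domains.

**Corollary 1.** *Let $\mathcal F$ be any class of $G$-Lipschitz functions from the unit ball of $\mathbb R^d$ to $[-1,1]$, with $G\ge1$. Some strategy guarantees*
$$\mathbf{Reg}_n\le C\log^2(en)\sqrt{nd\log(3Gn)\,\big(1+\widehat{\mathbf{Rad}}(x_{1:n})\big)}.$$

### 5.3 Decoupling under predictable selection

Randomly *stopped* sums decouple with an absolute constant in every Banach space (Klass, 1988). Allowing terms to be *skipped* changes the answer.

**Corollary 2.** *For vectors $u_1,\dots,u_N$ in any normed space, and selectors $\chi_t\in\{0,1\}$ determined by $\epsilon_{1:t-1}$,*
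$$\mathbb E\Big\|\sum_{t=1}^N\epsilon_t\chi_tu_t\Big\|\le CN^{1/6}\log^2(eN)\ \mathbb E\Big\|\sum_{t=1}^N\epsilon'_t\chi_tu_t\Big\|,$$
*where $\epsilon'$ is an independent copy of $\epsilon$. A factor $cN^{1/6}$ is necessary.*

## 6 Discussion and further directions

We have found the optimal regret, in terms of empirical Rademacher complexity, for arbitrary classes on a finite domain. The polylogarithmic constants of FRS depend on the geometry of their classes. A small instance space does not suffice.

**Related work.** The threshold tree goes back to Littlestone (1988). Garling (1990) showed that one-sided decoupling fails in $c_0$, and Cox and Geiss (2021) determined the constant for $\ell_\infty^d$. Gofer et al. (2013) and Cohen and Mannor (2017) give related lower bounds for experts, with no limit on the size of the domain. Qiu (2012) showed that the two-sided UMD constant can grow polynomially with the dimension. That constant gives only an upper bound on $\mathbf D$.

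Our construction combines the block adversary of Ben-David et al. (2009) with a random code in the spirit of designs (Nisan and Wigderson, 1994) and tree codes (Schulman, 1996).

The closest precursor of Theorem 5 is due to Alon et al. (2021). They show that a partial concept class of VC dimension $v$ on $N$ points extends to $N^{O(v\log N)}$ total concepts. For binary classes, this already implies our $n^{1/4}$ upper bound with an additional power of $\log N$. It does not give the exponent $1/6$.

Compression by boosting is due to Freund (1995), and the booster in Lemma 4 is a form of that of Barak et al. (2009). Posterior resampling is used in a similar way by Mossel et al. (2022). Chaining with fractional covers follows Block et al. (2021).

**Logarithmic factors.** Our upper and lower bounds differ by a factor $L^{5/2}$. We do not know whether $\sup_{\mathcal F,n}\mathbf D(\mathcal F,n)=\Theta(N^{1/6})$.

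**Efficiency.** Our strategies come from backward induction and are not efficient. It is open whether the same rates are attainable in time polynomial in $n$, $N$ and $|\mathcal F|$.

## A Proofs

**Proof of Lemma 1.** For $\sigma\in[-1,1]^n$, define functions $V_t(x_{1:t},\sigma_{1:t})$ by
$$V_n=\sup_f\sum_t\sigma_tf(x_t)-\mathcal B(x_{1:n}),\qquad V_{t-1}=\max_{x_t}\tfrac12(V_t^++V_t^-),$$
where $V_t^\pm$ is $V_t$ at $\sigma_t=\pm1$. Each $V_t$ is convex in $\sigma$, and the hypothesis says that $V_0\le0$.

Predict $\hat y_t=\frac12(V_t^+-V_t^-)$, and let $-\sigma_t$ be a subgradient of $\ell(\cdot,y_t)$ at $\hat y_t$. Convexity gives $V_t\le V_{t-1}+\sigma_t\hat y_t$. Therefore
$$\mathbf{Reg}_n\le\sup_f\sum_t\sigma_t(f(x_t)-\hat y_t)\le\mathcal B(x_{1:n}).$$
For the converse, note that $\mathbb E|\hat y_t-\epsilon_t|\ge1$ and $|f(x_t)-\epsilon_t|=1-\epsilon_tf(x_t)$. ∎

### A.1 Proofs from Section 3

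**Proof of Lemma 2.** Choose the words independently and uniformly. For fixed $z,z'$, the sum counts at most $mw$ independent events of probability $1/q$. It reaches $s$ with probability at most
$$\binom{mw}{s}q^{-s}\le\Big(\frac{emw}{sq}\Big)^s<4^{-m}.$$
Take a union bound over the pairs. ∎

We record two properties of the construction. First, let $W_j$ be the label sum in stage $j$. Evaluating the supremum at $f_z$ and using Khintchine's inequality gives
$$\mathbf{Val}\ge2\sum_{j=1}^m\mathbb E\max\{W_j,0\}\ge m\sqrt{\kappa w/2}.\tag{3}$$

Second, let $z$ and $z'$ have longest common prefix of length $j$. By Lemma 2, $S_{z'}\cap P_z$ is a disjoint union of three pieces:

1. the union of the blocks $A_{z_{<i}}$ with $i\le j$ and $z_i=+1$;
2. either nothing or the single block $A_{z_{\le j}}$;
3. fewer than $s$ further points.

**Proof of Theorem 2.** Take $m=bs$, $w=s/b$ and $q=3s4^b$. Then $mw=s^2$, Lemma 2 applies, and the domain has $3s^34^b$ points.

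Fix a path $P_z$ and give its $\kappa s^2$ rounds fresh signs. We bound the expected maximum over $z'$ of the signed sum on each piece.

- Piece 1 is a partial sum of independent block sums. Doob's $L^2$ inequality gives $2s\sqrt\kappa$.
- Piece 2 is at most the Euclidean norm of the vector of block sums. This gives $s\sqrt\kappa$.
- Piece 3 is one of $2^m$ sums of at most $\kappa s$ signs. This gives $\min\{\kappa s,\sqrt{2\kappa sm}\}$, which is at most $3s\sqrt\kappa$ because $\min\{b,\kappa\}\le4$.

Since $f_{z'}=2\cdot\mathbf 1_{S_{z'}}-1$, the complexity of the path is at most $12s\sqrt\kappa$. By (3), the value is at least $s\sqrt\kappa\sqrt{bs/2}$.

Now take the product class on $h$ disjoint copies of the domain, and play the copies in turn. Fill the remaining rounds with one extra point on which all functions equal $-1$. Complexity and value add over the copies. The theorem follows from $\sqrt{hn/2}\le hs\sqrt\kappa\le\sqrt{hn}$. ∎

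**Proof of Theorem 3.** Let $h=\max\{1,\lfloor R^2/n\rfloor\}$. Then $h\le\min\{n,N\}$, $R\le\sqrt{2hn}$, and $\Phi(R)\le R\Gamma_h$, where
$$\Gamma_h=\min\{(n/h)^{1/2},\ (n/h)^{1/4}\sqrt{\log N},\ (N/h)^{1/6}\}.$$
It suffices to find a binary class and a tree with complexity at most $12\sqrt{hn}$ on every path and value at least $c\sqrt{hn}\,\Gamma_h/\sqrt L$. We then multiply the class by $R/(12\sqrt{hn})\le1$ and apply Lemma 1.

*Case $N<16h$.* Here $\Gamma_h\le2$. Take all sign functions on $h$ points and present the points cyclically. The value equals the complexity and lies in $[\frac12\sqrt{hn},\sqrt{hn}]$.

*Case $16h\le N<16n^3$.* Here $\log N\le3L$. Apply Theorem 2 with $b=1$ and the largest power of two $s$ for which $hs^2\le n$ and $16hs^3\le N$. Then
$$\sqrt s\ge c\min\{(n/h)^{1/4},(N/h)^{1/6}\}\ge c\,\Gamma_h/\sqrt L.$$

*Case $N\ge16n^3$.* Let $s$ be the largest power of two with $hs^2\le n$, so that $\kappa\le3$. Let $b$ be the largest power of two not exceeding $\min\{s,\frac14\log_2N\}$. The domain in Theorem 2 has at most $4n^{3/2}\sqrt N\le N$ points, and $\sqrt{bs}\ge c\,\Gamma_h$. ∎

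### A.2 Proofs from Section 4

**Proof of Lemma 3.** Identify tasks that have the same solutions, so that finitely many remain. By the minimax theorem, it suffices to show that under any distribution on tasks, some fixed $\phi$ succeeds with probability at least $(2K)^{-k}$.

Draw a task $\omega=(A,g,\mu)$. Draw $x_1,\dots,x_k$ independently from $\mu$, and put $y_i=\operatorname{sign}(g-v)(x_i)$. Let $\omega'=(A',g',\mu')$ be a conditionally independent copy of $\omega$ given $x_{1:k}$. Almost surely, all the $x_i$ lie in $A'$.

For each member of $\mathcal A$, fix a $\rho$-cover of size at most $e^{\theta k}$. Let $\tilde g$ be an element of the cover for $A'$ with $\|g-\tilde g\|_{A'}\le\rho$, chosen as a function of $(g,A')$. The set
$$B=\{x\in A':|g(x)-\tilde g(x)|\ge\alpha\}$$
depends only on $(\omega,\omega')$ and has at most $\rho^2/\alpha^2$ points. If $x_i\notin B$, then $y_i=\operatorname{sign}(\tilde g-v)(x_i)$.

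Let $e_i$ indicate that this equality fails and that $x_i$ has not appeared earlier in the sample (with $\operatorname{sign}0=+1$). We claim that
$$\mathbb E\sum_ie_i\le2\theta k.\tag{4}$$
If $\rho^2/\alpha^2\le\theta k$, this follows from $\sum_ie_i\le|B|$.

Otherwise $|B|\le\theta^2s^2/K$ by (2). Condition on all sample points except $x_i$. Let $\nu$ be the resulting posterior on tasks, and let $\bar\mu=\mathbb E_\nu\,\mu$. The conditional probability of the triple $(\omega,\omega',x_i=x)$ is
$$\nu(\omega)\,\nu(\omega')\,\frac{\mu(x)\mu'(x)}{\bar\mu(x)}.$$
The event $\bar\mu(x_i)<\theta/K$ has probability at most $\theta$. Outside this event, the fraction is at most $K/(\theta s^2)$. Hence
$$\Pr(x_i\in B)\le\theta+\frac{\theta^2s^2}{K}\cdot\frac{K}{\theta s^2}=2\theta,$$
which proves (4).

Write $H$ for Shannon entropy and $H_2$ for binary entropy, both in nats. The labels are determined by $(x_{1:k},\omega',\tilde g,e_{1:k})$, and they are independent of $\omega'$ given $x_{1:k}$. By (4) and the concavity of $H_2$,
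$$H(y_{1:k}\mid x_{1:k})=H(y_{1:k}\mid x_{1:k},\omega')\le\theta k+kH_2(2\theta)\le0.11k.$$
Put $\zeta=(x_{1:k-1},y_{1:k-1})$. The chain rule and exchangeability give $H(y_k\mid\zeta,x_k)\le0.11$.

Let $\phi_\zeta(x)$ be the more likely value of $y_k$ given $\zeta$ and $x_k=x$. Since $\min\{u,1-u\}\le H_2(u)/(2\log2)$, we have $\Pr(\phi_\zeta(x_k)\ne y_k)\le1/8$. By Markov's inequality, $\phi_\zeta$ solves $\omega$ with probability at least $1/2$.

There are at most $(2K)^{k-1}$ values of $\zeta$. One of the functions $\phi_\zeta$ therefore solves a random task with probability at least $\frac12(2K)^{1-k}\ge(2K)^{-k}$. ∎

**Proof of Lemma 4.** Draw $J=\lceil8\log(eM)\rceil$ independent functions $\phi_1,\dots,\phi_J$ from Lemma 3, and output their majority.

Fix $A$ and $g$, and put $y=\operatorname{sign}(g-v)$ on $T$. We may assume $|T|\ge s$. Let $Q$ be the set of distributions on $T$ bounded by $1/s$, and define
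$$\Psi(u)=\max_{\mu\in Q}\{H(\mu)-\tfrac12\langle\mu,u\rangle\},$$
with maximizer $\mu_u$. Entropy is 1-strongly concave in $\ell_1$. Thus, whenever $\|u'\|_\infty\le1$,
$$\Psi(u+u')\le\Psi(u)-\tfrac12\langle\mu_u,u'\rangle+\tfrac18.$$

Let $u_j=y\sum_{i\le j}\phi_i$. Given the earlier draws, $\phi_j$ solves the task $(A,g,\mu_{u_{j-1}})$ with probability at least $(2K)^{-k}$. When it does, $\langle\mu_{u_{j-1}},y\phi_j\rangle\ge1/2$, so $\Psi$ drops by at least $1/8$.

With probability at least $(2K)^{-kJ}$, this happens at every step. Then $\Psi(u_J)\le\log M-J/8<0$. If $u_J\le0$ at $s$ or more points, the uniform distribution on those points would give $\Psi(u_J)\ge0$. So the majority errs at fewer than $s$ points. ∎

**Proof of Theorem 5.** Let $\alpha_i=(3/4)^i\Delta$ and $s_i=r^2/\alpha_i^2$. Let $I$ be the first index with $\alpha_I\le r/\sqrt M$. Then $I\le C\log(eM)$.

Start from $v_0=0$. For $i<I$, draw $\phi_i$ from Lemma 4 with reference function $v_i$, margin $\alpha_i/2$, parameter $s_i$, and an integer $k_i$ chosen below. Set $v_{i+1}=v_i+\alpha_i\phi_i/4$. Let $\Pi_r$ be the law of $v_I$.

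Fix $A$ and $g$. All steps succeed with probability at least $\exp(-C\log(eM)\log(2K)\sum_ik_i)$. Suppose that they do.

Initially $|g-v_0|\le\alpha_0$ on $A$. If $|g-v_i|\le\alpha_i$ at a point, then $|g-v_{i+1}|\le\alpha_{i+1}$ there, unless the point is one of the fewer than $s_i$ exceptions at step $i$. A point that is first an exception at step $i$ has final error at most $\alpha_i+\sum_{j\ge i}\alpha_j/4=2\alpha_i$. Hence
$$\|g-v_I\|_A^2\le M\alpha_I^2+4\sum_{i<I}s_i\alpha_i^2\le(1+4I)r^2.$$

It remains to satisfy (2) with $\sum_ik_i\le C\Lambda(r)$.

In case (a), take $\rho=a/\sqrt{\theta k_i}$ and
$$k_i=\Big\lceil\min\Big\{\frac{2a}{\theta\alpha_i},\ \frac{4a^2K\alpha_i^2}{\theta^3r^4}\Big\}\Big\rceil.$$
The first expression increases geometrically in $i$, and its sum is at most $Ca\sqrt M/r$. The second decreases geometrically. The two cross at a value of order $(a/r)^{4/3}K^{1/3}$, which therefore also bounds the sum of the minima up to a constant. The ceilings add at most $I\le CM^{1/3}\le C\Lambda(r)$.

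In case (b), take $\rho=p$ and $k_i=\lceil p^2(1+4/\alpha_i^2)/\theta\rceil$. These sum to at most $Cp^2(I+M/r^2)$. ∎

The next proposition treats one phase of the doubling argument. Fix $f_0\in\mathcal F$. Consider instances $x_1,\dots,x_\tau$ with $\tau\le n$, where $x_t$ and the event $\{t\le\tau\}$ are determined by $\epsilon_{1:t-1}$. Put
$$Z=\max_{f\in\mathcal F}\sum_{t\le\tau}\epsilon_t(f-f_0)(x_t),\qquad \|f\|_\tau^2=\sum_{t\le\tau}f(x_t)^2.$$

**Proposition 1.** *(a) If $\widehat{\mathbf{Rad}}(x_{1:\tau})\le R$ on every path, where $R>0$, then*
$$\mathbb EZ\le C\min\{\Phi_1(R),\ L^2\Phi_2(R),\ L^2\Phi_3(R)\}.$$
*(b) If on every path $\mathcal F$ has a $\|\cdot\|_\tau$-cover of radius $p\ge1$ and size at most $e^{p^2}$, then $\mathbb EZ\le CL^2p\sqrt{n\log N}$.*

**Proof.** Let $\Delta=4\bar R$ in case (a) and $\Delta=4\sqrt n$ in case (b). Khintchine's inequality gives $\widehat{\mathbf{Rad}}(x_{1:\tau})\ge\|f-f_0\|_\tau/\sqrt8$. Together with $|f-f_0|\le2$, this shows in both cases that
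$$\|f-f_0\|_\tau^2\le\Delta^2/2.\tag{5}$$
Cauchy–Schwarz now gives the bound $C\Phi_1(R)$.

*Step 1: repeated instances.* Assign the $i$th occurrence of $x$ to the pair $(x,l)$ with $l=\lfloor\log_2i\rfloor$. Each pair receives at most $2^l$ rounds. Define
$$g_f(x,l)=2^{l/2}(f-f_0)(x),\qquad S(x,l)=2^{-l/2}\sum_{t\le\tau\text{ assigned to }(x,l)}\epsilon_t.$$
Then $Z=\max_f\langle g_f,S\rangle$. The assignment is predictable, so $\mathbb ES(x,l)^2\le1$.

Let $D(x,l)=\sup_f|g_f(x,l)|$. By (5), every pair that is used has $D\le\Delta$. For each $x$, the numbers $D(x,l)$ form a geometric sequence with ratio $\sqrt2$. The pairs with $D\le\Delta/N$ therefore contribute at most $4\Delta$ to $\mathbb EZ$.

Let $\Omega$ consist of the pairs with $\Delta/N<D\le\Delta$, and restrict $S$ and the $g_f$ to $\Omega$. Let $A\subseteq\Omega$ be the random set of pairs that are used. We may take
$$K=N(1+2\log_2N),\qquad M=\min\{n,K\}.$$
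Then $\log(eM)\le CL$ and $\log(2K)\le C\log N$.

For fixed $v\in\mathbb R^\Omega$, the sum $\langle v,S\rangle$ has predictable coefficients whose squares total at most $\|v\|_A^2$. Hence, for $\lambda>0$,
$$\mathbb E\exp\big(\lambda\langle v,S\rangle-\tfrac{\lambda^2}2\|v\|_A^2\big)\le1.\tag{6}$$
Orthogonality of the increments also gives $\mathbb E\|S\|_2^2\le\mathbb E|A|\le M$.

*Step 2: covers on each path.* Let $\mathcal G=\{g_f\}$, and let $\mathcal A$ be the family of possible sets $A$. If $x$ occurs $n_x$ times, then $\sum_{l:2^l\le n_x}2^l\le2n_x$. Therefore
$$\|g_f-g_{f'}\|_A\le\sqrt2\|f-f'\|_\tau,\qquad\|g_f\|_A\le\Delta.$$
In case (b), Theorem 5(b) thus applies with $\sqrt2p$ in place of $p$.

In case (a), let the $\gamma_x$ be independent standard Gaussians. At most $\min\{n,N\}$ distinct points occur, so
$$\mathbb E_\gamma\sup_f\sum_x\gamma_x\sqrt{n_x}f(x)\le C\sqrt L\ \mathbb E_{\epsilon'}\sup_f\sum_x\epsilon'_x\sqrt{n_x}f(x)\le C\sqrt L\,R.$$
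The first inequality uses contraction and $\mathbb E\max_x|\gamma_x|\le C\sqrt L$. The second uses Jensen's inequality and contraction, because a sum of $n_x$ signs is symmetric with mean absolute value at least $\sqrt{n_x/2}$. By Sudakov's inequality, Theorem 5(a) applies with $a=C\sqrt L\,R$.

*Step 3: chaining.* Let $r_j=2^{-j}\Delta$, and let $J$ be the first index with $r_J\le\Delta/\sqrt M$. Write $\rho_j=Cr_j\sqrt L$ and $E_j=CL\log N\cdot\Lambda(r_j)$. By Theorem 5, $\Pi_{r_j}$ gives mass at least $e^{-E_j}$ to the $\|\cdot\|_A$-ball of radius $\rho_j$ around any member of $\mathcal G$. For $j=0$, we use the point mass at zero.

Let $g$ be the random maximizer of $\langle g_f,S\rangle$. Let $\bar v_j$ be the mean of $\Pi_{r_j}$ conditioned on the ball around $g$.

Evaluate the exponential in (6) at $v-v'$, and let $Y_j$ be its average over independent $v\sim\Pi_{r_j}$ and $v'\sim\Pi_{r_{j-1}}$. Then $\mathbb E\log Y_j\le0$. Restricting the average to the two balls and applying Jensen's inequality gives
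$$\log Y_j\ge-2E_j+\lambda\langle\bar v_j-\bar v_{j-1},S\rangle-\tfrac{\lambda^2}2(3\rho_j)^2.$$
Taking expectations and optimizing $\lambda$ yields
$$\mathbb E\langle\bar v_j-\bar v_{j-1},S\rangle\le6\rho_j\sqrt{E_j}.$$
Since $S$ is supported on $A$, we also have $\mathbb E\langle g-\bar v_J,S\rangle\le\rho_J\sqrt M$. Altogether,
$$\mathbb EZ\le C\Delta\sqrt L+CL\sqrt{\log N}\sum_{j=1}^Jr_j\sqrt{\Lambda(r_j)}.$$

In case (b), $J\le CL$, so the sum is at most $CLp\sqrt n$. This proves (b).

In case (a), the sum is geometric and is at most
$$C\min\{(a\Delta)^{1/2}M^{1/4},\ a^{2/3}\Delta^{1/3}K^{1/6}\}.$$
This gives both $\mathbb EZ\le CL^{5/4}\Phi_2(R)$ and $\mathbb EZ\le CL^{4/3}(\log N)^{2/3}\Phi_3(R)$. If $N\le n^3$, the latter is at most $CL^2\Phi_3(R)$. If $N>n^3$, then $\Phi_1\le\Phi_3$ and the bound $C\Phi_1(R)$ suffices. ∎

**Proof of Theorem 4.** Fix a tree. Subtracting $f_0$ from every function does not change its value. The complexity of a sequence does not decrease when instances are added.

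For $i\in\mathbb Z$, let phase $i$ consist of the rounds $t$ with $2^{i-1}<\widehat{\mathbf{Rad}}(x_{1:t})\le2^i$. Each phase is an interval, and the phase of round $t$ is determined by $\epsilon_{1:t-1}$. In rounds belonging to no phase, all functions agree with $f_0$.

Apply Proposition 1(a) to phase $i$ with $R=2^i$, conditionally on the signs before its first round. Writing $\hat R=\widehat{\mathbf{Rad}}(x_{1:n})$, we get
$$\mathbf{Val}(\mathbf x)\le C\,\mathbb E\sum_{i:\,2^{i-1}<\hat R}\min\{\Phi_1(2^i),\ L^2\Phi_2(2^i),\ L^2\Phi_3(2^i)\}.$$
Doubling the argument multiplies each of $\Phi_2$ and $\Phi_3$ by a factor in $[\sqrt2,2]$. Their sums are therefore at most $C\Phi_2(\hat R)$ and $C\Phi_3(\hat R)$.

The terms $\Phi_1(2^i)$ are geometric until $2^i$ reaches $\sqrt n$. By (1), at most $CL$ terms follow, so their sum is at most $CL\Phi_1(\hat R)$. This proves the inequality for trees, and Lemma 1 gives the strategy. ∎

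**Proof of Theorem 1.** The upper bound follows from Theorem 4 and $\Phi(R)\le\Gamma R$. For the lower bound, take the binary classes in the proof of Theorem 3 with $h=1$, before rescaling, and apply Lemma 1. ∎

### A.3 Proofs from Section 5

**Proof of Theorem 6.** (i) Let $p_t$ be the least power of two $p\ge1$ such that $\mathcal F$ has a cover of radius $p$ and size at most $e^{p^2}$ in the seminorm $(\sum_{i\le t}f(x_i)^2)^{1/2}$. The sequence $p_t$ is predictable and nondecreasing.

Use its level sets as phases and apply Proposition 1(b), as in the proof of Theorem 4. This gives $\mathbf{Val}(\mathbf x)\le CL^2\sqrt{n\log N}\ \mathbb Ep_n$. For every $\delta>0$,
$$p_n\le2\max\{1,\ \delta\sqrt n,\ \sqrt{\log\mathcal N_2(\delta,x_{1:n})}\}.$$
Now apply Lemma 1.

(ii) Use the construction of Section 3 with
$$m=s=\lceil n^{\beta/(\beta+2)}\rceil,\qquad w=\lfloor n/m\rfloor,\qquad q=12w,\qquad\kappa=1,$$
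and one extra point for the remaining rounds. There are at most $13n^2$ points. By (3), the value is at least $\frac12\sqrt{mn}$, which gives the regret bound.

Fix a path and $\delta\le1$, and put $u=\delta^2n/12$. To cover the class, it suffices to approximate each set $S_{z'}\cap P_z$ up to $3u$ points.

If $u<m$, then $\delta^2<24n^{-2/(\beta+2)}$. Hence $\log\mathcal N_2\le m\le C_\beta\delta^{-\beta}$.

If $u\ge m$, discard piece 3. When $w>u$, the first two pieces have at most $2(m+1)\le4n/u$ possible values. When $w\le u$, discard piece 2 as well. The possible first pieces form a chain, so $n/u+1$ of them approximate all the others up to $u$ points. In both cases, $\log\mathcal N_2\le\log(48/\delta^2)\le C_\beta\delta^{-\beta}$. ∎

**Proof of Corollary 1.** Round each instance to a net of radius $1/(Gn)$ and size at most $(3Gn)^d$. This changes the regret and the complexity by at most $1$ each. Apply Theorem 4 with $\Phi_2(R)\le\sqrt{nR\log N}$. ∎

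**Proof of Corollary 2.** Scale the vectors into the unit ball. Apply the tree inequality of Theorem 4 to the dual unit ball on the domain $\{0,u_1,\dots,u_N\}$, with $x_t=\chi_tu_t$.

For necessity, we may assume $N\ge12$. Take the construction of Theorem 2 with $b=h=\kappa=1$ and the largest power of two $s$ for which $12s^3\le N$. List its points in order of their first coordinate. Associate to $x$ the vector $(\mathbf 1\{x\in S_z\})_z\in\ell_\infty^{2^s}$, and pad the list with zero vectors. Select exactly the points that Nature presents.

By the calculation in (3), the left-hand expectation is at least $s^{3/2}/\sqrt8$. The set $S_{(-1,\dots,-1)}$ is empty, so by symmetry the expected norm under fresh signs is at most twice the expected largest coordinate. The three-piece estimate bounds this by $12s$. The ratio is at least $c\sqrt s\ge cN^{1/6}$. ∎
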